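\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\title{A short proof of Longla's condition for exponential $\rho$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Longla proved that a copula whose density is at least $\varepsilon_1(x)+\varepsilon_2(y)$, with $\varepsilon_1,\varepsilon_2$ nonnegative and not both null, generates exponential $\rho$-mixing Markov chains. We prove this theorem by subtracting the lower bound from the copula and applying the Cauchy--Schwarz inequality once. The argument improves the original bound on $\rho_1$ to $\sqrt{(1-\int\varepsilon_1)(1-\int\varepsilon_2)}$, which is optimal. We close with consequences for geometric ergodicity and for the Metropolis--Hastings algorithm.
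\end{abstract}

\section{Introduction}

This note is prompted by the main result of Longla (2013) \cite[Theorem 2]{L13}. Suppose that the density $c$ of the absolutely continuous part of a copula satisfies
\begin{equation}\label{hyp}
c(x,y)\ge \varepsilon_1(x)+\varepsilon_2(y)\quad\mbox{a.e.},\qquad \varepsilon_i\ge0,\qquad a_i=\int_0^1\varepsilon_i(t)\,dt .
\end{equation}
The theorem says that the Markov chains generated by this copula are exponential $\rho$-mixing when $a_1+a_2>0$. Its proof gives the estimate
\begin{equation}\label{old}
\rho_1\le 1-\frac{a_1+a_2}{2}.
\end{equation}
The case of a constant lower bound is due to Beare (2010) \cite[Theorem 4.2]{Beare}. In that case Longla and Peligrad (2012) \cite{LP} obtained $\phi$-mixing, and Longla (2015) \cite{L15} obtained lower $\psi$-mixing.

We know of two earlier routes to the theorem. The proof in \cite{L13}, repeated in Longla (2014) \cite{L14}, writes $2fg=f^2+g^2-(f-g)^2$, bounds the integral of the last square from below by (\ref{hyp}), and expands the result into six integrals that are treated separately. The other route reads (\ref{hyp}) as a Doeblin condition for the chain or for its time reversal. Raginsky (2016) \cite[Remark 3.2]{Rag} shows, for discrete channels, that such a condition contracts the $\chi^2$-divergence, by factoring the kernel through an erasure channel and using the data processing inequality. This leads to $\rho_1^2\le 1-\max(a_1,a_2)$, which is weaker than (\ref{old}) when, for instance, $a_1=a_2>0$.

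Our proof removes the lower bound from the copula before making any estimate. This changes no covariance, and it lowers both marginals, so the Cauchy--Schwarz inequality gives the result directly. There is no square to expand, no kernel to factor, and no distinction between the cases $a_1>0$ and $a_2>0$.

The ingredients are classical. Splitting off a minorant goes back to Doeblin (1937) \cite{Doe}. Bounding a nonnegative kernel through its two marginals is the test of Schur (1911) \cite{Schur}. The vanishing of the integrals of $f(x)g(y)\varepsilon_1(x)$ and $f(x)g(y)\varepsilon_2(y)$ is also used in \cite{L13}. What we add is their combination into a direct proof, and the optimal constant that results.

\subsection{Definitions}

\subsubsection{2-Copulas}

Let $I=[0,1]$. We identify a copula $C$ with the probability measure it induces on $I^2$, whose two marginals are uniform. If $c$ is the density of its absolutely continuous part, then $C(dx,dy)\ge c(x,y)\,dx\,dy$ as measures. A singular part is allowed throughout. We write $\mathcal S$ for the set of Borel functions $f$ on $I$ with $\int_I f=0$ and $\int_I f^2=1$.

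\subsubsection{Copulas and Markov processes}

A stationary Markov chain $(X_n,n\in\mathbb Z)$ is generated by $C$ and a distribution function $F$ if $(X_0,X_1)$ has the law of $(F^{-1}(U),F^{-1}(V))$, where $(U,V)$ has law $C$ and $F^{-1}$ is the quantile function. We denote the law of $X_0$ by $\pi$ and the transition kernel by $P$.

\subsubsection{Dependence coefficients}

The coefficient $\rho_n$ is the supremum of the correlations between square integrable functions of $(X_i,i\le0)$ and of $(X_i,i\ge n)$. The chain is exponential $\rho$-mixing if $\rho_n$ tends to $0$ exponentially fast. As in \cite{L13}, we use the standard relations
\begin{equation}\label{basic}
\rho_n\le\rho_1^n,\qquad \rho_1\le\sup_{f,g\in\mathcal S}\int_{I^2}f(x)g(y)\,C(dx,dy),
\end{equation}
the second being an equality for the uniform marginal. They hold for every copula, for the following reason. Let $H$ and $G$ be centered square integrable functions of $(X_i,i\le 0)$ and $(X_i,i\ge n)$. Put $h(X_0)=\mathbb E(H|X_0)$ and $k(X_n)=\mathbb E(G|X_n)$. The Markov property gives $\mathbb E(HG)=\int h\,P^nk\,d\pi$, and conditioning does not increase $L^2$ norms. So $\rho_n$ is the norm of $P^n$ on the centered functions of $L^2(\pi)$, which gives the first relation. For the second, take $n=1$ and substitute $f=h\circ F^{-1}$, $g=k\circ F^{-1}$.

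In Section 3 we also use $\beta_n$ and $\phi_n$. For a stationary Markov chain they are, respectively, the $\pi$-mean and the $\pi$-essential supremum of
$$x\longmapsto\sup_B|P^n(x,B)-\pi(B)|;$$
see Bradley (2007) \cite{Brad} or \cite[Section 2]{LP}. Equivalently, $\beta_n$ is the total variation distance between the law of $(X_0,X_n)$ and $\pi\otimes\pi$, so it is unchanged by time reversal. The chain is geometrically ergodic if $\beta_n$ tends to $0$ exponentially fast.

\medskip
Section 2 contains the proof of the theorem and an example showing that its constant is attained. Section 3 gives two applications, on which the proof does not depend.

\section{The sufficient condition for $\rho$-mixing}

\subsection{The bound on $\rho_1$}

The following statement contains both Longla's theorem and the estimate (\ref{old}).

\begin{theorem}\label{main}
Let $C$ be a copula satisfying (\ref{hyp}) with $\varepsilon_1,\varepsilon_2\in L^1(I)$. Then, for every stationary Markov chain generated by $C$,
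\begin{equation}\label{new}
\rho_1\le\sqrt{(1-a_1)(1-a_2)}\le 1-\frac{a_1+a_2}{2}.
\end{equation}
In particular, the chain is exponential $\rho$-mixing if $a_1+a_2>0$.
\end{theorem}

\begin{proof}
By (\ref{hyp}), the measure
$$R(dx,dy)=C(dx,dy)-\big(\varepsilon_1(x)+\varepsilon_2(y)\big)\,dx\,dy$$
is nonnegative. Its marginals have densities $1-a_2-\varepsilon_1(x)\le 1-a_2$ and $1-a_1-\varepsilon_2(y)\le 1-a_1$; in particular $0\le \varepsilon_i\le1$ a.e. For $f,g\in\mathcal S$, the integral of $f(x)g(y)$ against the subtracted measure is $\int f\varepsilon_1\int g+\int f\int g\varepsilon_2=0$. Hence, by the Cauchy--Schwarz inequality,
$$\int f(x)g(y)\,dC=\int f(x)g(y)\,dR\le\Big(\int f^2(x)\,dR\int g^2(y)\,dR\Big)^{1/2}\le\sqrt{(1-a_2)(1-a_1)}.$$
A geometric mean is at most the arithmetic mean, so (\ref{basic}) completes the proof.
\end{proof}

\begin{remark}\label{const}
If $c\ge\delta$ for a constant $\delta>0$, take $\varepsilon_1=0$ and $\varepsilon_2=\delta$. Both marginal densities of $R$ then equal $1-\delta$, and the same display gives $\rho_1\le1-\delta$.
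\end{remark}

\subsection{Optimality of the bound}

The total mass of $R$ is $1-a_1-a_2$, so (\ref{hyp}) forces $a_1+a_2\le1$. If $a_1+a_2=1$, then $R=0$ and the proof gives $\rho_1=0$. In every other case, the first bound in (\ref{new}) is the best one that depends only on $a_1$ and $a_2$.

\begin{proposition}
Let $a_1,a_2\ge0$ with $a_1+a_2<1$. There is a copula satisfying (\ref{hyp}) with these integrals for which the chain with uniform marginal has $\rho_1=\sqrt{(1-a_1)(1-a_2)}$.
\end{proposition}

\begin{proof}
Put $s=1-a_1-a_2$, $p_1=s/(1-a_2)$ and $p_2=s/(1-a_1)$. The functions
$$\varepsilon_1=(1-a_2)\mathbb I_{(p_1,1]},\qquad \varepsilon_2=(1-a_1)\mathbb I_{(p_2,1]}$$
have integrals $a_1$ and $a_2$. Let $R$ be $s$ times the law of $(p_1Z,p_2Z)$, with $Z$ uniform on $I$, and let $C=R+(\varepsilon_1(x)+\varepsilon_2(y))\,dx\,dy$. The first marginal of $C$ has density $(1-a_2)\mathbb I_{[0,p_1]}+\varepsilon_1+a_2=1$, and the second is uniform in the same way. Thus $C$ is a copula satisfying (\ref{hyp}).

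Fix $h\in\mathcal S$ and extend it by $0$ outside $I$. The functions $f(x)=p_1^{-1/2}h(x/p_1)$ and $g(y)=p_2^{-1/2}h(y/p_2)$ belong to $\mathcal S$, and
$$\int f(x)g(y)\,dC=\int f(x)g(y)\,dR=\frac{s}{\sqrt{p_1p_2}}=\sqrt{(1-a_1)(1-a_2)}.$$
Together with Theorem \ref{main}, this proves the equality.
\end{proof}

\section{Applications}

\subsection{Geometric ergodicity}

In \cite[Corollary 3]{L13}, geometric ergodicity is deduced from (\ref{hyp}) when the density is also positive almost everywhere, or symmetric and square integrable. Doeblin's classical argument, applied in both directions of time, makes these extra assumptions unnecessary.

\begin{corollary}\label{erg}
Under the assumptions of Theorem \ref{main},
$$\phi_n\le(1-a_2)^n,\qquad \beta_n\le\big(1-\max(a_1,a_2)\big)^n.$$
So the chain is geometrically ergodic whenever $a_1+a_2>0$.
\end{corollary}

\begin{proof}
Let $\nu$ be the image of $\varepsilon_2(y)\,dy$ under $F^{-1}$; it has mass $a_2$. By (\ref{hyp}), the law of $(X_0,X_1)$ minus $\pi\otimes\nu$ is a nonnegative measure, with first marginal $(1-a_2)\pi$. Disintegrating it, we may take
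$$P(x,\cdot)=\nu+(1-a_2)K(x,\cdot)$$
for some Markov kernel $K$. If $m$ is a signed measure of total mass zero, then $mP=(1-a_2)mK$, which again has mass zero. Since $\pi P=\pi$, it follows that
$$P^n(x,\cdot)-\pi=(1-a_2)^n\big(K^n(x,\cdot)-\pi K^n\big).$$
Therefore $\beta_n\le\phi_n\le(1-a_2)^n$. The reversed chain is generated by the transposed copula, for which $\varepsilon_1$ and $\varepsilon_2$ are exchanged. It has the same $\beta_n$, so also $\beta_n\le(1-a_1)^n$.
\end{proof}

\subsection{The Metropolis--Hastings algorithm}

Consider the stationary Metropolis--Hastings chain with target density $w$ on $\mathbb R$ and proposal density $q(x,y)$. From the state $x$, a proposed point $y$ is accepted with probability $\min\{1,w(y)q(y,x)/(w(x)q(x,y))\}$. The next result contains \cite[Corollary 5 and Theorem 6]{L13}, and it requires no upper bound on $q$. For independent proposals, the bound on $\phi_n$ is due to Mengersen and Tweedie (1996) \cite{MT}.

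\begin{corollary}
If $q(x,y)\ge\delta w(y)$ for some $\delta>0$ and $\pi\otimes\pi$-almost all $(x,y)$, then $\rho_n$, $\beta_n$ and $\phi_n$ are all at most $(1-\delta)^n$.
\end{corollary}

\begin{proof}
Accepted moves contribute to the law of $(X_0,X_1)$ the density
$$\min\{w(x)q(x,y),\,w(y)q(y,x)\}\ge\delta\,w(x)w(y).$$
Since $F$ is continuous, the copula of the chain is the law of $(F(X_0),F(X_1))$, which therefore dominates $\delta\,du\,dv$. Thus $c\ge\delta$ a.e. Apply Remark \ref{const} with (\ref{basic}), and Corollary \ref{erg} with $\varepsilon_1=0$, $\varepsilon_2=\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Beare} B.~K. Beare (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.

\bibitem{Brad} R.~C. Bradley (2007). \emph{Introduction to Strong Mixing Conditions}, Vols. 1--3. Kendrick Press.

\bibitem{Doe} W. Doeblin (1937). Le cas discontinu des probabilit\'es en cha\^{\i}ne. \emph{Publ. Fac. Sci. Univ. Masaryk} 236.

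\bibitem{L13} M. Longla (2013). Remarks on the speed of convergence of mixing coefficients and applications. \emph{Statist. Probab. Lett.} 83, 2439--2445. Statement numbers refer to the preprint arXiv:1210.5673.

\bibitem{L14} M. Longla (2014). On dependence structure of copula-based Markov chains. \emph{ESAIM Probab. Stat.} 18, 570--583.

\bibitem{L15} M. Longla (2015). On mixtures of copulas and mixing coefficients. \emph{J. Multivariate Anal.} 139, 259--265.

\bibitem{LP} M. Longla and M. Peligrad (2012). Some aspects of modeling dependence in copula-based Markov chains. \emph{J. Multivariate Anal.} 111, 234--240.

\bibitem{MT} K.~L. Mengersen and R.~L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 101--121.

\bibitem{Rag} M. Raginsky (2016). Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. \emph{IEEE Trans. Inform. Theory} 62, 3355--3389. arXiv:1411.3575.

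\bibitem{Schur} I. Schur (1911). Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen. \emph{J. Reine Angew. Math.} 140, 1--28.

\end{thebibliography}
\end{document}
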